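# Existence of Day-Ahead Trade in Unmitigated Two-stage Electricity Markets with Supply Function and Quantity Bidding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Market power mitigation (MPM) policies are judged against the market without mitigation. When generators bid linear supply functions and loads bid quantities, real-time MPM has been reported to destroy the equilibrium of that market. We ask whether there is an equilibrium to destroy. We study pure subgame perfect equilibria with at least three generators, quadratic costs, and deterministic inelastic demand. With identical generators there is none, so the published benchmark is not an equilibrium. Day-ahead trade in equilibrium requires two cost coefficients whose ratio exceeds five. For two cost levels, with equal generators bidding equally, we give the exact condition. Day-ahead trade occurs for some load profile if and only if there are exactly two cheap generators, exactly one expensive generator, and a cost ratio above $(15+9\sqrt3)/2\approx15.29$. For arbitrary costs we determine, apart from a boundary case, when the day-ahead market can carry almost all demand. Finally, for identical generators and sufficiently large loads, a floor on day-ahead slopes restores equilibrium.

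**Index Terms:** electricity market, two-stage settlement, supply function bidding, subgame perfect equilibrium.

## I. Introduction

Wholesale electricity is commonly settled twice, first in a day-ahead market and then in a real-time market. Participants choose how to divide their trades between the stages, and large participants can move both prices. Operators have therefore considered system-level MPM policies, which replace the generators' bids in one stage with cost-based default bids.

Bansal, Chen, You, and Mallada [1] analyze these policies when generators bid the slope of a supply function and loads bid quantities. They find an equilibrium under day-ahead MPM, subject to a condition on the numbers of participants, and none under real-time MPM. They interpret the second finding as a loss of equilibrium caused by the policy. This interpretation, and their comparisons with the unmitigated market, rest on a closed-form equilibrium for identical generators quoted from earlier work [1, Theorem 2].

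In that benchmark, generators voluntarily sell most of their output day-ahead at $L/(L+1)$ times the real-time price, where $L$ is the number of loads. This paper asks when strategic generators and loads would trade day-ahead at all. We show that loads never pay a day-ahead premium, while generators of similar cost insist on one.

Our contributions concern pure subgame perfect equilibria with quadratic costs and at least three generators.

1. We show that no equilibrium has day-ahead trade if all cost coefficients are within a factor of five. This holds for any loads and allows asymmetric bids. With identical generators there is no equilibrium at all.

2. For arbitrary costs, we show that equilibria with an arbitrarily small real-time volume require exactly three generators. Their single-stage market shares $s_j^0$ must also satisfy $\sum_j1/s_j^0\ge13$. If the inequality is strict, such equilibria exist whenever all loads are small enough.

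3. For two cost levels and equal bids by equal generators, we classify the markets that support day-ahead trade for some load profile. The sharp cost threshold is $(15+9\sqrt3)/2$.

4. For identical generators and sufficiently large loads, we show that using default bids as floors on day-ahead slopes restores equilibrium. Lowering the floor to zero gives a replacement benchmark.

*Related work:* Supply function equilibrium goes back to Klemperer and Meyer [3]. The single-stage game with slope bids is solved in [4], and our Lemma 1 adapts that result to forward positions. Forward sales arise strategically under Cournot competition [5]. Green [6] showed that this motive can vanish with linear supply functions, which is the closest precedent for our generator-side argument; see also [7]. Strategic buyers may pay a forward premium to reduce spot prices [8], an effect that we must bound. Failure of trade is also familiar in bilateral oligopoly [9].

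The present market is that of You et al. [2]. A variant with intercept bids has a symmetric equilibrium [10] and is not affected by our results. We know of no earlier existence criterion for the unmitigated slope-bidding market with unequal costs. Our correction concerns the benchmark as printed in [1]; we have not compared it with the 2026 text of [2].

*Paper Organization:* Section II gives the model and Section III the existence results. Section IV revisits the benchmark and the MPM policies. Examples, discussion, and conclusions follow in Sections V–VII. Proofs are in the appendices.

*Notation:* Superscripts $d$ and $r$ mark the two stages. We write $\phi(s):=(1-2s)/(1-s)$.

## II. Market Model

### A. Two-Stage Market Mechanism

There are $G\ge3$ generators and $L\ge1$ loads. Generator $j$ has cost $c_jg_j^2/2$, with $c_j>0$. Load $l$ has demand $d_l>0$, and $d:=\sum_ld_l$. A *load profile* is a choice of $L$ and $(d_l)$.

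*1) Day-Ahead Market:* Simultaneously, each generator bids a slope $\theta_j^d\ge0$ and each load bids a quantity $d_l^d\in[0,d_l]$.

*2) Real-Time Market:* After observing the first stage, generators bid slopes $\theta_j^r\ge0$. Load $l$ buys $d_l^r=d_l-d_l^d$.

*3) Market Rules:* Stage $v\in\{d,r\}$ has demand $d^v=\sum_ld_l^v$ and clears at
$$\lambda^v=\frac{d^v}{\sum_j\theta_j^v},\qquad g_j^v=\theta_j^v\lambda^v. \tag{1}$$
If all slopes in a stage vanish, its price is zero, as in [1, Rule 2], and we divide its demand equally among the generators.

### B. Participant Behavior

All participants anticipate prices. With $g_j=g_j^d+g_j^r$, generator $j$ maximizes $\pi_j$ and load $l$ minimizes $\rho_l$, where
$$\pi_j=\lambda^dg_j^d+\lambda^rg_j^r-\tfrac{c_j}{2}g_j^2,\qquad \rho_l=\lambda^dd_l^d+\lambda^rd_l^r. \tag{2}$$

### C. Market Equilibrium

**Definition 1.** An *equilibrium* is a pure-strategy subgame perfect equilibrium. It is *trading* if $d^d>0$. It is *symmetric* if generators with equal costs submit equal day-ahead slopes.

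We write $\sigma_j=g_j^d/d^d$ and $s_j=g_j^r/d^r$ for the market shares. We also set $t_j=1-s_j$ and $\tau=\lambda^d/\lambda^r$.

## III. Understanding the Market without MPM

We solve the game backward and then state the existence results.

### A. Real-Time Subgame

**Lemma 1.** If $d^r>0$, the real-time subgame has a unique equilibrium. It is characterized by $\sum_js_j=1$ and
$$\lambda^r\phi(s_j)\le c_j(g_j^d+d^rs_j),\quad\text{with equality if }s_j>0. \tag{3}$$
All shares lie in $[0,1/2)$.

The case $d^d=0$ is the single-stage market. We denote its price by $\lambda^0$ and its shares by $s_j^0$. These shares are positive and depend only on cost ratios, since $c_j$ is proportional to $\phi(s_j^0)/s_j^0$.

### B. Day-Ahead Incentives

Define
$$m_j=t_j(1-2s_j),\quad w_j=\frac{d^rm_j}{g_j+d^rm_j},\quad u_j=m_j(1-w_j),\quad Q_j=t_j+u_j.$$
At a fixed real-time price, one more unit sold day-ahead displaces $w_j$ units of generator $j$'s real-time sales. Let
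$$U=\sum_ju_j,\qquad \bar w=\sum_j\sigma_jw_j,\qquad Y_j=(1-\sigma_j)w_j+\frac{Q_j(\bar w-w_j)}{U}.$$

**Lemma 2.** Suppose that $0<d^d<d$, at least two day-ahead slopes are positive, and all $s_j>0$. When generator $j$ varies its day-ahead slope and real-time play follows Lemma 1,
$$\frac{\partial\pi_j}{\partial g_j^d}=\lambda^d\phi(\sigma_j)-c_jg_j-\frac{\lambda^rs_jY_j}{t_j(1-\sigma_j)}=-\frac{\lambda^rE_j}{t_j(1-\sigma_j)}, \tag{4}$$
where
$$E_j=\tau(\sigma_j-s_j)+(1-\tau)(1-2s_j)(1-\sigma_j)+s_jY_j. \tag{5}$$

**Lemma 3.** Every trading equilibrium satisfies the hypotheses of Lemma 2 and has $\lambda^d\le\lambda^r$. Consequently,
$$\tau(\sigma_j-s_j)+s_jY_j\le0\quad\text{whenever }\sigma_j>0. \tag{6}$$

The three lemmas are proved in Appendix A. Condition (6) does not involve the individual loads, so the obstructions derived from it apply to every load profile.

### C. Generators with Similar Costs

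**Theorem 1.** If a trading equilibrium exists, then $\max_jc_j>5\min_jc_j$, and some generator has a real-time share above $2/5$. If all costs are equal, there is no equilibrium, trading or otherwise.

The proof is in Appendix B. The mechanism is simplest for identical generators with identical bids. Marginal revenue is then the same fraction $\phi(1/G)$ of the price in both stages. In addition, a generator that sells more day-ahead frees its rivals to bid more aggressively in real time. Generators therefore require $\lambda^d>\lambda^r$, which loads refuse to pay.

### D. Generators with Arbitrary Costs

In practice most energy is traded day-ahead. The next theorem determines when the model can approach that situation.

**Theorem 2.** Fix the cost coefficients.

(a) Suppose that $G=3$ and
$$\frac1{s_1^0}+\frac1{s_2^0}+\frac1{s_3^0}>13. \tag{7}$$
For each $\eta>0$ there is $\zeta>0$ such that every load profile with $\max_ld_l\le\zeta d$ has a symmetric trading equilibrium with $d^r<\eta d$.

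(b) Suppose that $G\ge4$, or that $G=3$ and the sum in (7) is less than $13$. Then there is $\eta>0$ such that no load profile has an equilibrium with $d^r<\eta d$.

The proof is in Appendix C, where part (a) is verified against all deviations, including large ones. The source of trade is a small generator facing two large ones. By selling day-ahead, it withdraws from real time and leaves behind a near duopoly, which raises the real-time price. It therefore accepts a day-ahead discount. Under (7), this effect outweighs the reluctance of the large generators.

### E. Generators with Two Cost Levels

For two cost levels we can remove the restriction on real-time volume.

**Theorem 3.** Suppose that the cost coefficients take exactly two values, $c$ and $Kc$, with $K>1$. A symmetric trading equilibrium exists for some load profile if and only if exactly two generators have cost $c$, exactly one has cost $Kc$, and
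$$K>K^*:=\frac{15+9\sqrt3}{2}.$$
In that case one exists whenever $\max_ld_l/d$ is sufficiently small.

The proof is in Appendix D. In particular, the entry of a fourth generator of either type eliminates all symmetric trading equilibria.

## IV. Equilibrium Analysis

### A. Comparison with the Standard Benchmark

For $G\ge3$ generators of common cost $c$, [1, Theorem 2] states that there is a unique symmetric Nash equilibrium, with
$$d^d=\frac{L(G-1)+1}{(L+1)(G-1)}d,\qquad \lambda^r=\frac{G-1}{G-2}\frac{cd}{G},\qquad \lambda^d=\frac{L}{L+1}\lambda^r. \tag{8}$$

**Corollary 1.** At the profile (8), every generator gains by slightly lowering its day-ahead slope.

Indeed, $\sigma_j=s_j=1/G$ and $w_j=\bar w$, so (4) gives
$$\frac{\partial\pi_j}{\partial g_j^d}=-\frac{\lambda^r}{G-1}\left(\frac{G-2}{L+1}+w_j\right)<0.$$
If real-time slopes are held fixed during the deviation, only the term $w_j$ disappears. The profile therefore also fails under a simultaneous-move reading of the game. Neither calculation uses our bounds on load bids.

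Under real-time MPM there is no equilibrium [1, Theorem 4]. For identical generators, Theorem 1 shows that the policy is not the cause. The policy does remove an equilibrium in the concentrated markets of Theorem 2(a).

### B. Default Bids as Floors

Day-ahead MPM fixes each slope at the default value $(c+\epsilon)^{-1}$, where $\epsilon\ge0$ is the operator's overestimate of cost. A one-sided restriction is enough to obtain the same outcome.

**Theorem 4.** Let all generators have cost $c$, and restrict their day-ahead bids to $\theta_j^d\ge(c+\epsilon)^{-1}$. Suppose that
$$y:=\frac{c}{c+\epsilon}\,\frac{G-1}{G-2}\,\frac{d}{L+1}<\min_ld_l.$$
Then there is an equilibrium in which every generator bids the floor and every load bids $y$. Its prices are $\lambda^r=\lambda^0$ and $\lambda^d=\frac{L}{L+1}\lambda^0$.

The proof is in Appendix E. The outcome is that of [1, Theorem 6]; the new point is that no generator wishes to offer more than it must.

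Loads pay $\lambda^0\big(d-\frac{L}{L+1}y\big)$ in total. As $\epsilon\to\infty$, the floor disappears, the day-ahead volume tends to zero, and the payment rises to $\lambda^0d$. This identifies the single-stage outcome as a natural benchmark for identical generators. Against it, each equilibrium of Theorem 4 strictly lowers the total payment.

## V. Numerical Study

Take $G=3$, $L=1$, $c=1$, and $d=12$. The profile (8) has $\theta_j^d=3/4$, $d^d=9$, $\lambda^d=4$, and $\lambda^r=8$. Each generator earns $12$. If generator 1 lowers its slope to $3/7$, it sells $2$ units day-ahead at price $14/3$. Solving (3) gives $s_1\approx0.379$ and $\lambda^r\approx8.06$, and its profit rises to about $13.6$.

For costs $(1,1,10)$, the single-stage shares are $(3/7,3/7,1/7)$ and the sum in (7) is $35/3$. No load profile has a symmetric trading equilibrium. For costs $(1,1,22)$, the shares are $(9/20,9/20,1/10)$ and the sum is $130/9$. A trading equilibrium exists once the loads are small enough.

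## VI. Discussions

### A. Limitations of the Study

We have not found the best constant in Theorem 1. It lies between $5$ and $K^*$, and Theorem 3 settles it only for two cost levels and symmetric bids. Theorem 2 leaves equality in (7) open and gives no explicit value of $\zeta$. We do not classify mixed equilibria, or non-trading equilibria with unequal costs. Uncertainty, risk aversion, and capacity or network constraints are outside the model.

### B. Implications for Policymakers

In this model, strategic motives alone do not sustain day-ahead trade among similar generators. An assessment of MPM should therefore include whatever does sustain it, such as hedging needs or offer obligations. Theorem 4 also shows that a day-ahead default bid acts as an obligation to offer, in addition to limiting prices.

## VII. Conclusions

The unmitigated market with slope and quantity bids has no pure equilibrium when generators are identical, and no trading equilibrium when costs are within a factor of five. Trading equilibria do exist in sufficiently uneven three-generator markets with small loads. For two cost levels and symmetric bids, these are the only markets that admit trade for some load profile, and the cost threshold is exactly $K^*$.

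## Appendix A: Proof of Lemmas 1–3

In the appendices we write $x=d^d$, $r=d^r$, $p=\lambda^d$, $\lambda=\lambda^r$, and $f_j=g_j^d$.

**Proof of Lemma 1.** If no slope is positive, a generator earns arbitrarily much with a small positive slope. If exactly one is positive, its owner gains by lowering it. Hence the sum $\Theta_{-j}$ of the rival slopes is positive for every $j$.

Choosing a slope is then equivalent to choosing a quantity $h\in[0,r)$, sold at price $(r-h)/\Theta_{-j}$. Profit is strictly concave in $h$. Since $\Theta_{-j}=t_jr/\lambda$, marginal revenue is $\lambda\phi(s_j)$. Thus (3) is necessary and sufficient.

For fixed $\lambda>0$, (3) has a unique solution $s_j(\lambda)\in[0,1/2)$. It is continuous and nondecreasing, and strictly increasing where positive. Its limits at $0$ and $\infty$ are $0$ and $1/2$. As $G\ge3$, exactly one $\lambda$ gives $\sum_js_j(\lambda)=1$. ∎

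We record three consequences.

**(P1)** Some share is at most $1/3$, so $\lambda\le2d\max_jc_j$. The real-time gain $V_j:=\lambda rs_j-c_j(g_j^2-f_j^2)/2$ lies in $[0,\lambda r]$, since bidding zero is allowed.

**(P2)** Dividing (3) by $r$ shows that $\lambda/r$ cannot rise when every $f_j/r$ is weakly lowered.

**(P3)** When all shares are positive, $\lambda\phi(s_j)-c_j(f_j+rs_j)$ has negative derivative in $s_j$ and positive derivative in $\lambda$. Together with $\sum_js_j=1$, these equations have a nonsingular Jacobian in $(s,\lambda)$. Their solution is therefore locally smooth in $(f,r)$. The same holds near $(f,r)=(d\,s^0,0)$, where the solution is $(s^0,\lambda^0)$.

**Proof of Lemma 2.** We have $\phi'(s_j)/\phi(s_j)=-1/m_j$. Differentiating (3) logarithmically and using $\sum_j\dot s_j=0$ gives
$$r\dot s_j=u_j\ell-w_j(\dot f_j+s_j\dot r),\qquad \ell:=\frac{r\dot\lambda}{\lambda}=\frac1U\sum_kw_k(\dot f_k+s_k\dot r). \tag{9}$$
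A deviation by $j$ has $\dot r=0$, $\dot f_j=1$, and $\dot f_k=-\sigma_k/(1-\sigma_j)$ for $k\ne j$. Hence $\ell=(w_j-\bar w)/((1-\sigma_j)U)$.

Day-ahead marginal revenue is $p\phi(\sigma_j)$, and $\lambda-c_jg_j=\lambda s_j/t_j$. Therefore
$$\dot\pi_j=p\phi(\sigma_j)-c_jg_j+\frac{\lambda s_j}{t_j}(u_j\ell-w_j)+\lambda s_j\ell,$$
which is the first form of (4). The second follows from $c_jg_j=\lambda\phi(s_j)$ and the identity $(1-2s)(1-\sigma)-(1-s)(1-2\sigma)=\sigma-s$. ∎

**Proof of Lemma 3.** At least two day-ahead slopes are positive, by the argument of Lemma 1.

*Step 1: $r>0$.* If $r=0$, generators play the single-stage game day-ahead, so $\sigma=s^0$ and $p=\lambda^0$. Let load $l$ move $\eta\in(0,d_l)$ to real time. Then $(s^0,\lambda^0)$ solves (3), while the day-ahead price falls below $\lambda^0$. The load pays strictly less, a contradiction.

*Step 2: $p\le\lambda$.* Consider the $n\ge1$ loads with $d_l^d>0$. Their day-ahead purchases sum to $x$, and their real-time purchases sum to at most $r$. If one of them moves a small amount $\eta$ to real time, the day-ahead price becomes $p(1-\eta/x)$. By (P2), the real-time price becomes at most $\lambda(1+\eta/r)$. The payment changes from these $n$ separate deviations sum to at most
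$$(n+1)(\lambda-p)\eta+O(\eta^2).$$
Each change is nonnegative, so $p\le\lambda$.

*Step 3: $s_j>0$.* If $s_j=0$, then $V_j=0$ and $c_jf_j\ge\lambda\ge p$, so $f_j>0$. The day-ahead profit $pf_j-c_jf_j^2/2$ has derivative $p\phi(\sigma_j)-c_jf_j<0$. A small reduction in $f_j$ raises it, and $V_j$ remains nonnegative. This is a contradiction.

Finally, $\sigma_j>0$ implies $E_j=0$. The middle term of (5) is nonnegative, which gives (6). ∎

## Appendix B: Proof of Theorem 1

Let $z_j=s_j-u_j=1-Q_j$ and
$$q(s)=\frac{s^2}{s^2+(1-s)^2}=\frac12-\frac{1-2s}{1+(1-2s)^2}.$$
On $[0,1/2]$, the function $q$ is increasing and convex, and $q(s)\le2s^2$. When all shares are positive, the definitions and (3) give
$$z_j\le q(s_j)<\tfrac12,\qquad Q_j-U=\sum_{i\ne j}z_i, \tag{10}$$
$$Q_j=2t_j^2-m_jw_j,\qquad \frac{w_j}{1-w_j}=\frac{rc_jt_j^2}{\lambda}. \tag{11}$$
For the first inequality, note that $g_j\ge rs_j$ implies $u_j\ge m_js_j/(m_j+s_j)$, and that $m_j+s_j=s_j^2+t_j^2$.

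**Lemma 4.** Put $\kappa_i=\sigma_i/s_i$. In a trading equilibrium there are generators $j,k$ with $\kappa_j\ge1>\kappa_k>0$, $w_j>w_k$, and
$$\sum_{i\ne j}z_i>\frac{\kappa_j}{\kappa_k}(1-z_k). \tag{12}$$

*Proof.* Let $P=\{j:\sigma_j\ge s_j\}$, which is nonempty. For $j\in P$, (6) gives $Y_j\le0$, so $w_j>\bar w$. Hence $S=\{k:\sigma_k>0,\ w_k<\bar w\}$ is nonempty, and
$$D:=\sum_{k\in S}\sigma_k(\bar w-w_k)\ge\sum_{j\in P}\sigma_j(w_j-\bar w)>0.$$
For $k\in S$, (6) gives
$$\tau U(s_k-\sigma_k)>\frac{Q_k}{\kappa_k}\,\sigma_k(\bar w-w_k)>0.$$
For $j\in P$, (6) and the bound $(1-\sigma_j)w_j\ge w_j-\bar w$ give
$$0\le\tau U(\sigma_j-s_j)\le\frac{Q_j-U}{\kappa_j}\,\sigma_j(w_j-\bar w).$$
Since $\sum_P(\sigma_j-s_j)\ge\sum_S(s_k-\sigma_k)$, summing yields
$$D\max_{j\in P}\frac{Q_j-U}{\kappa_j}>D\min_{k\in S}\frac{Q_k}{\kappa_k}.$$
Now apply (10). ∎

Fix this pair, and put $\vartheta=\kappa_j/\kappa_k>1$, $\alpha=1-2s_k$, and $\beta=1-2s_j$. By (12),
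$$2q(s_k)+\sum_{i\ne j,k}q(s_i)>1+\frac{\vartheta-1}{2}. \tag{13}$$

*Step 1: shares.* If all shares were at most $2/5$, convexity would bound the left side of (13) by $3q(2/5)+q(1/5)=12/13+1/17<1$. So some share exceeds $2/5$.

In general, convexity bounds that side by $2q(s_k)+\frac12+q(\frac12-s_k)$. This expression is convex in $s_k$, equals $1$ at $0$, and is below $0.994$ at $0.355$. Therefore
$$s_k>0.355,\qquad 0<\alpha<0.29. \tag{14}$$

*Step 2: costs.* Let $F(v)=v/(1-v^2)$, so that $\phi(s)/s=4F(1-2s)$. We have $g_j\le d\sigma_j$ and $g_k\ge d\sigma_k$. Thus (3) gives
$$\frac{c_j}{c_k}\ge\frac{F(\beta)}{\vartheta F(\alpha)}. \tag{15}$$
The shares other than $s_j,s_k$ sum to $(\alpha+\beta)/2$. Applying $q(s)\le2s^2$ to them in (13) gives
$$(\alpha+\beta)^2>\frac{4\alpha}{1+\alpha^2}+\vartheta-1.$$
Set $\beta_0=2\sqrt{\alpha/(1+\alpha^2)}-\alpha>0$. Then $\beta_0<\beta<1$ and
$$\vartheta-1<(\beta-\beta_0)(2\alpha+\beta+\beta_0)<2.6(\beta-\beta_0).$$
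Since $(\ln F)'(v)\ge1/v+2v\ge2\sqrt2>2.6$, we get $F(\beta)>\vartheta F(\beta_0)$. Hence
$$\frac{c_j}{c_k}>\frac{F(\beta_0)}{F(\alpha)}=\frac{H(\alpha)}{\beta_0(1-\beta_0^2)},\qquad H(\alpha):=\Big(\frac{2}{\sqrt{1+\alpha^2}}-\sqrt\alpha\Big)^2(1-\alpha^2).$$
The function $H$ is decreasing on $(0,0.29]$.

- If $\alpha\le0.25$, then $H>1.94$ and $\beta_0(1-\beta_0^2)\le2/(3\sqrt3)<0.385$.
- On $[0.25,0.29]$, we have $H>1.75$. Also $\beta_0$ is increasing there and exceeds $0.72$, so $\beta_0(1-\beta_0^2)<0.347$.

In both cases $c_j/c_k>5$.

*Step 3: equal costs.* It remains to exclude $x=0$. If all day-ahead slopes vanish, a load can buy its whole demand day-ahead at price zero. Otherwise, let it buy a small amount $\eta$. At $x=0$ all $w_k$ are equal, so (9) gives $\dot\lambda=0$. Its payment changes by $-\lambda^0\eta+O(\eta^2)<0$. ∎

## Appendix C: Proof of Theorem 2

By scaling, take $d=1$.

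*Step 1: the limiting price spread.* Consider profiles with all $E_j=0$, $r\to0$, and $\sigma\to s^0$. By (P3), $s\to s^0$. In the limits below, $s_j,t_j,m_j$ are evaluated at $s^0$, and $M=\sum_jm_j$. We have
$$w_j/r\to m_j/s_j,\qquad \bar w/r\to M,\qquad U\to M,\qquad Q_j\to2t_j^2.$$
Summing (5) over $j$ and using $m_jt_j+2s_jt_j^2=t_j^2$ gives
$$\frac{1-\tau}{r}\to\frac{\Gamma}{M^2},\qquad \Gamma:=2\sum_jm_jt_j^2-M\sum_jt_j^2=\sum_jm_j\Big(t_j^2-\sum_{k\ne j}t_k^2\Big). \tag{16}$$

If $G\ge4$, then $\sum_{k\ne j}t_k\ge G-2$. Hence $\sum_{k\ne j}t_k^2\ge(G-2)^2/(G-1)>1$, and $\Gamma<0$.

If $G=3$, let $e_2=s_1s_2+s_1s_3+s_2s_3$ and $e_3=s_1s_2s_3$. Expanding gives
$$M=2-4e_2,\qquad \sum_jt_j^2=2-2e_2,\qquad \sum_jm_jt_j^2=2-5e_2+4e_2^2-13e_3.$$
Therefore
$$\Gamma=2e_2-26e_3=2e_3\Big(\sum_j1/s_j^0-13\Big).$$
So $\Gamma>0$ in part (a) and $\Gamma<0$ in part (b).

*Step 2: part (b).* Suppose there are equilibria, for any load profiles, with $r\to0$. Lemma 3 and (P1) bound $p$ above. Some generator has $f_j\ge x/G$, and its profit is nonnegative because it could bid zero. Thus $pf_j+\lambda r\ge c_jf_j^2/2$, which bounds $p$ away from zero. Along a subsequence, the day-ahead slopes therefore converge to a nonzero vector $\theta^*$.

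By (P1), real-time gains are $O(r)$ uniformly over all generator deviations. Passing to the limit, no generator gains at $\theta^*$ in the single-stage game by switching to a positive slope. So $\theta^*$ has at least two positive entries, and deviations to zero are covered by continuity. Lemma 1 now gives $\sigma\to s^0$.

Eventually all $\sigma_j>0$, so all $E_j=0$. Then (16) gives $\tau>1$ for small $r$, contradicting Lemma 3.

*Step 3: generators in part (a).* Treat $r$ as a parameter and put $f=(1-r)\sigma$. Set the first form of (4) to zero for every $j$, and impose $\sum_j\sigma_j=1$. By (P3), this system is smooth near $(\sigma,p,r)=(s^0,\lambda^0,0)$.

At $r=0$ all $Y_j$ vanish, and the system becomes $p\phi(\sigma_j)=c_j\sigma_j$. Its Jacobian in $(\sigma,p)$ is nonsingular, as in (P3). The implicit function theorem gives a locally unique smooth solution $(\sigma(r),p(r))$. By uniqueness, equal costs receive equal shares. Define the slopes
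$$\theta_j^d(r)=\Theta(r)\sigma_j(r),\qquad \Theta(r)=(1-r)/p(r).$$

Given the rival slopes and $x=1-r$, generator $j$ chooses $f_j\in[0,x)$ and earns
$$\frac{f_j(x-f_j)}{\Theta(1-\sigma_j(r))}-\frac{c_j}{2}f_j^2+V_j.$$
The first two terms form a quadratic with second derivative at most $-c_j$, whose maximizer tends to $s_j^0$.

On a fixed small interval around $s_j^0$, the gain $V_j=r(\lambda s_j-c_jf_js_j-c_jrs_j^2/2)$ is $r$ times a smooth function. For small $r$, profit is therefore strictly concave there, and the stationary point maximizes it. Outside the interval, the quadratic is lower by a fixed positive amount, while $V_j=O(r)$. Hence the slopes are global best responses for all $r\in(0,r_0]$, if $r_0$ is small.

*Step 4: loads in part (a).* Hold the slopes $\theta^d(r)$ fixed. Let $\Lambda(x';r)$ be the real-time price when total day-ahead demand is $x'$. By (P3), it extends smoothly near $(x',r)=(1,0)$. Moreover $\Lambda(x';0)\equiv\lambda^0$, since $\sigma(0)=s^0$. Its $x'$-derivatives $\Lambda'$ and $\Lambda''$ are thus uniformly $O(r)$.

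For small $r_0$ and $\zeta$, every unilateral load deviation from total demand $1-r$ stays in this neighborhood. As a function of its own bid $y$, the payment of load $l$ has second derivative
$$2/\Theta-2\Lambda'+\Lambda''(d_l-y)>0.$$
The endpoint $x'=1$ is included, since the load then buys nothing in real time. At $x'=1-r$, the first derivative is
$$\Big(\frac1\Theta-\Lambda'\Big)\big(y-\hat y_l(r)\big),\qquad \hat y_l(r):=\frac{\lambda-p-\Lambda'd_l}{1/\Theta-\Lambda'},$$
and the first factor is positive. Let $y_l(r)$ be the projection of $\hat y_l(r)$ onto $[0,d_l]$. If $\sum_ly_l(r)=1-r$, every load is playing a global best response.

Each $y_l$ is continuous, and $y_l(0)=0$. By (16), we may choose $r_0<\eta$ with $\lambda>p$ at $r_0$. Choose $\zeta$ no larger than the value of $\Theta(\lambda-p)$ at $r_0$. Then $y_l(r_0)=d_l$ for all $l$. So $\sum_ly_l(r)-(1-r)$ changes sign on $[0,r_0]$ and vanishes at some $r\in(0,r_0)$.

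Lemma 1 supplies the continuation in every subgame with positive real-time demand. When that demand is zero, any slopes are optimal. This completes the equilibrium. ∎

## Appendix D: Proof of Theorem 3

Define
$$\mathcal K(e)=\frac{F(1-2e)}{F(e)}=\frac{(1-2e)(1+e)}{4e^2},\qquad e^*=\frac{5-2\sqrt3}{13}\approx0.1181.$$
The function $\mathcal K$ decreases on $(0,1/2)$. Also $\mathcal K(e^*)=K^*$, and $e^*$ is the smaller root of $1-10e+13e^2$.

*Sufficiency.* The single-stage shares are $(\frac{1-e}2,\frac{1-e}2,e)$, where $\mathcal K(e)=K$. If $K>K^*$, then $e<e^*$, so $1/e+4/(1-e)>13$. Theorem 2(a) applies.

*Necessity.* In a symmetric trading equilibrium, equal generators also have equal real-time shares, by Lemma 1. The generators $k$ and $j$ of Lemma 4 thus lie in different cost classes. Call these $A$ and $B$, of sizes $n$ and $N$. Appendix B shows that $B$ is the expensive class. By (14), $n\le2$.

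Put
$$e=Ns_B,\qquad b=N\sigma_B>e,\qquad \Delta=w_B-w_A>0,$$
$$R=\frac{b(1-e)}{e(1-b)}=\vartheta,\qquad \nu=\frac{Uw_A}{\Delta}.$$
Then $\bar w-w_A=b\Delta$ and $w_B-\bar w=(1-b)\Delta$. Summing (6) over each class gives
$$(1-e)Y_A\le\tau(b-e)\le-eY_B. \tag{17}$$
Multiplying the outer inequality by $U/(e(1-b)\Delta)$ gives
$$RQ_A+\nu\,\frac{(1-e)(1-\sigma_A)}{e(1-b)}+(U+\nu)\frac{1-\sigma_B}{1-b}\le Q_B. \tag{18}$$
In particular,
$$RQ_A<Z:=Q_B-U<1. \tag{19}$$

**Case 1: $n=1$, so $N\ge2$.** Since $b>e$, we have $(1-\sigma_B)/(1-b)\ge t_B/s_A$. So (18) gives $z_A-z_B>Ut_B/s_A$. With $U=1-z_A-Nz_B$, this becomes
$$z_A\Big(1+\frac{s_A}{t_B}\Big)+\frac{(N-1)z_B}{t_B}>1.$$
Let $v=(1-s_A)/2\ge s_B$. Then $s_A/t_B\le2/3$. Also $(N-1)s_B^2\le v^2$, which implies $(N-1)q(s_B)\le q(v)$. The left side is therefore at most
$$\frac53q(s_A)+\frac{q(v)}{1-v}.$$
This is convex in $s_A\in[1/3,1/2]$, with endpoint values $19/30$ and $29/30$. This is a contradiction.

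In the remaining cases $n=2$. Then $t_A=(1+e)/2$ and $1-\sigma_A=(1+b)/2$, and (14) gives $e<0.29$.

**Case 2: $n=2$, $N\ge2$.** Here $s_B\le e/2$, and (10) gives
$$2u_A\ge\frac{e(1-e^2)}{1+e^2}\ge e-e^2,\qquad Nu_B\ge e-2Ns_B^2\ge e-e^2.$$
Thus $U\ge2e(1-e)$. From $1-Z=s_B+2u_A+(N-1)u_B$ we obtain $U\le2(1-Z)$ and $Z\le1-e+e^2\le1-e^2$. By (19) and $R\ge b/e$,
$$bQ_A<eZ\le e(1-e^2)\le U(1-\sigma_A).$$
Hence
$$Y_A=(1-\sigma_A)w_A+\frac{bQ_A\Delta}{U}\ge\frac{bQ_Aw_B}{U}.$$
The left inequality of (17), with $\tau\le1$, now gives $1-1/R\ge Q_Aw_B/U$. Add $1/R>Q_A/Z$ and use $Q_A>1/2$ to get
$$\frac1Z+\frac{w_B}{U}<2. \tag{20}$$

On the other hand, $Z>1/2$ by (19), and
$$w_B\ge m_B-u_B\ge1-3s_B-u_B\ge Z+2u_A-2s_B\ge Z-e^2\ge Z/2.$$
By the arithmetic–geometric mean inequality,
$$\frac1Z+\frac{w_B}{U}\ge1+\frac{1-Z}{Z}+\frac{Z}{4(1-Z)}\ge2.$$
This contradicts (20).

**Case 3: $n=2$, $N=1$.** Now $\sigma_B=b$ and $Z=2-2Q_A$. Also $R<2$ by (19). Using $(1+b)/(1-b)\ge(1+e)/(1-e)$ in (18) gives
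$$(2+R)Q_A+\nu\,\frac{1+3e}{2e}\le2. \tag{21}$$
Let $M=2m_A+m_B=1-2e+3e^2$. Since $U=M(1-w_B)+2m_A\Delta$, (11) gives
$$\nu=\frac{M}{Kt_B^2/t_A^2-1}+2m_Aw_A,\qquad Q_A=2t_A^2-m_Aw_A.$$
The denominator is positive because $\Delta>0$. After substitution in (21), the coefficient of $m_Aw_A$ is $1/e+1-R>0$. Dropping this term leaves
$$\Big(1+\frac R2\Big)(1+e)^2+\frac{h_K(e)}{e}<2,\qquad h_K(e):=\frac{1+e-3e^2+9e^3}{2\big[4K\big(\frac{1-e}{1+e}\big)^2-1\big]}. \tag{22}$$
Furthermore, $R\ge\mathcal K(e)/K$ by (15).

Suppose that $K\le K^*$, and write $h=h_{K^*}$, so that $h(e)\le h_K(e)$. Direct expansion gives
$$2-\frac32(1+e)^2-\frac{h_{\mathcal K(e)}(e)}{e}=\frac{(1-e)(1-10e+13e^2)}{2(1-4e+4e^2-3e^3)}.$$
Consequently,
$$\frac32(1+e^*)^2+\frac{h(e^*)}{e^*}=2,\qquad \frac{h(e^*)}{e^*}<\frac18. \tag{23}$$

*If $e\ge e^*$:* The function $h$ is increasing on $(0,0.29)$, and $R>1$. So the left side of (22) is at least $\frac32(1+e)^2+h(e^*)/e$. This bound has derivative at least $3-1/(8e^*)>0$, and it equals $2$ at $e^*$. This contradicts (22).

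*If $e<e^*$:* We have $R\ge\mathcal K(e)/\mathcal K(e^*)\ge(e^*/e)^2$. So the left side of (22) is at least
$$(1+e)^2\Big(1+\frac{e^{*2}}{2e^2}\Big)+\frac{h(e)}{e}.$$
The first term has derivative $(1+e)(2-e^{*2}/e^3)<0$. For the second, put $a=4K^*\big(\frac{1-e}{1+e}\big)^2>38$. Then
$$(\ln h)'\le1+\frac{4}{1-e^2}\cdot\frac{a}{a-1}<6<\frac1e,$$
so $h(e)/e$ is also decreasing. By (23), the bound exceeds $2$, again contradicting (22).

Hence $n=2$, $N=1$, and $K>K^*$. ∎

## Appendix E: Proof of Theorem 4

*Loads.* With equal day-ahead slopes, (3) gives $\lambda=\lambda^0=\frac{G-1}{G-2}\frac{cd}{G}$ whenever $r>0$. Load $l$ pays $(c+\epsilon)xd_l^d/G+\lambda^0(d_l-d_l^d)$, which is strictly convex in its bid. The common bid $y$ solves the first-order conditions. It gives $r>0$ and $\tau=L/(L+1)$.

*Generators.* Let generator $j$ bid above the floor, and let $k$ denote any rival. Then $\sigma_j>1/G>\sigma_k$, and (3) gives $s_j<1/G<s_k$. Since $p=(c+\epsilon)f_k$,
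$$\tau=\frac{c+\epsilon}{c}\cdot\frac{\phi(s_k)}{1+rs_k/f_k}.$$
The deviation raises $s_k$ and lowers $f_k$, so $\tau<L/(L+1)<1$.

We show that a small reduction of any such bid strictly raises profit. On each compact interval of slopes starting at the floor, the continuous profit is then maximized at the floor, which proves the theorem.

If $s_j=0$, Step 3 of the proof of Lemma 3 applies. Otherwise it suffices to show that $E_j>0$. By (11), $Q_i/w_i=2\lambda/(rc)+t_i$, so $Q_jw_k\ge Q_kw_j$. Hence
$$UY_j=(1-\sigma_j)\big(Q_jw_k-(G-1)z_kw_j\big)\ge(1-\sigma_j)w_j(1-Gz_k).$$

If $G\ge4$, then $s_k<1/(G-1)$, so $Gz_k\le G/(1+(G-2)^2)<1$. If $G=3$ and $s_j\ge1/5$, then $3z_k\le12/13$. In both cases $Y_j>0$, so $E_j>0$.

Finally, let $G=3$ and $s_j<1/5$. Then $\phi(s_j)>3/4$ and $\phi(s_k)<1/3$. By (3), $g_j>d/2$, and so $\sigma_j>1/2$. Thus $U\ge u_j=w_jg_j/r>w_j/2$. Since $1-3z_k>-1/2$, we get $s_jY_j>-s_j(1-\sigma_j)$. Both $\sigma_j-s_j$ and $(1-2s_j)(1-\sigma_j)$ exceed $s_j(1-\sigma_j)$. By (5), $E_j>0$. ∎
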